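# Complexity of the stability radius of a Pareto optimal integer flow with fixed surcharges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the vector integer programming problem with fixed surcharges whose solutions are the flows in an uncapacitated acyclic network. The number $m\ge2$ of criteria is fixed, the costs are nonnegative integers, and perturbations keep the surcharges nonnegative. For unary data of size $N$ we classify all classes of networks closed under rooted minors by the complexity of computing the Pareto front and the $l_1$ and $l_\infty$ stability radii of an efficient flow. There are four levels: polynomial time, time $N^{O(\sqrt{\log N})}$, time $N^{O(\log N)}$, and NP-hardness. Under the Exponential Time Hypothesis the second exponent is optimal, and the third is optimal up to a factor $\log\log N$. Both intermediate levels occur with one source, one sink and two criteria. For binary data and a fixed number of terminals we obtain a polynomial-time approximation scheme for the Pareto set, whose exponent is nearly optimal under the same hypothesis.

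**AMS Mathematics Subject Classification:** 90C10, 90C29, 90C31, 68Q17, 05C83.

**Keywords and phrases:** fixed surcharges, integer flow, Pareto set, stability radius, rooted minor, quasi-polynomial time.

## 1 Introduction

A measure of stability is useful to the extent that it can be computed. For scalar linear Boolean problems the situation is well understood: postoptimal analysis is essentially as hard as optimization [2, 3]. For the vector integer problem with fixed surcharges, Emelichev, Karelkina and Kuzmin [1] found exact formulas for the stability radius of an efficient solution. Their formulas take a minimum over the whole feasible set, and so leave open when the radius can be found without enumeration.

We answer this question for the basic model with fixed surcharges, the uncapacitated network flow. With one criterion some optimal flow is supported on a forest. Erickson, Monma and Veinott [4] used this to obtain polynomial algorithms when the terminals (sources and sinks) are few, or lie on few faces of a planar network. Grid networks were studied in [5]. For the related Steiner tree problem, rooted minors have become the standard way to describe such restrictions [6, 7]. With several criteria, efficient integer flows need not be forests, and these methods do not apply.

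Our aim is to classify the vector problem on acyclic networks, for every class closed under rooted minors. The number $m\ge2$ of criteria is fixed, the data are unary, and surcharges stay nonnegative under perturbation. Section 6 shows that the last condition cannot be dropped. The four levels are illustrated below. The two intermediate lower bounds assume the Exponential Time Hypothesis (ETH).

| Typical class | Upper bound | Lower bound |
|---|---|---|
| bounded treewidth | $N^{O(1)}$ | |
| planar, terminals on boundedly many faces | $N^{O(\sqrt{\log N})}$ | no $N^{o(\sqrt{\log N})}$ |
| all graphs, boundedly many terminals | $N^{O(\log N)}$ | no $N^{o(\log N/\log\log N)}$ |
| planar, arbitrary terminals | | NP-hard |

With one source and one sink the scalar problem is a shortest path problem, and multicriteria shortest paths have a fully polynomial approximation scheme [8]. Nevertheless, under ETH, the bicriteria flow problem with one source and one sink is neither pseudo-polynomial nor strongly NP-hard. We also show that its Pareto set can be approximated within $1+\varepsilon$ in polynomial time with exponent $O(\log(1/\varepsilon))$, and that under ETH the exponent must grow almost this fast.

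The upper bounds rest on Lemma 2: up to a relative error $\varepsilon$, the costs of any integer flow are attained by a flow with $O(\log(1/\varepsilon))$ independent cycles, whatever the size of the network.

Several ideas are borrowed. The pigeonhole step of Lemma 2 follows Eisenbrand and Shmonin [9]. Lemma 4 uses the structure theorem of [11] and extends the device of adding the terminal faces to a planar solution [10]. The recursion in Lemma 5 generalizes that of [4], and the rounding of costs is standard [8]. The lower bounds use the embedding method of Marx [12] in the form given in [13], and a planar gadget modelled on one in [14].

## 2 Basic definitions and properties

A *network* consists of an acyclic digraph $G=(V,E)$ with $n$ arcs, a set $Z\subseteq V$ of *terminals*, and a vector $b\in\mathbf Z^V$ that vanishes outside $Z$. Parallel arcs are allowed. Let $\operatorname{div}y$ denote outflow minus inflow. The set of *flows* is
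$$X=\{y\in\mathbf Z^E_+:\ \operatorname{div}y=b\}.$$
No arc or vertex carries more than the total supply $B=\|b\|_1/2$, so $X$ is finite. A *circulation* is a vector $z\in\mathbf R^E$, of arbitrary signs, with $\operatorname{div}z=0$.

The criteria to be minimized are
$$f_i(y)=C_iy+D_i\tilde y,\qquad i=1,\dots,m.$$
Here $C=[c_{ij}]$ and $D=[d_{ij}]$ are nonnegative integer matrices, and $\tilde y$ is the indicator vector of the support of $y$. A flow $x$ is *efficient* if no $y\in X$ has $f(y)\le f(x)$ and $f(y)\ne f(x)$. The *Pareto front* is the set of vectors $f(x)$ of efficient flows. The *unary size* $N$ is $|V|+n$ plus the largest absolute value in $b,C,D$.

A real perturbing pair $(C',D')$ is *admissible* if $D+D'\ge0$. Its norm is that of the vector of all its entries. For an efficient flow $x$ and $p\in\{1,\infty\}$, the *stability radius* $\rho_p(x)$ is the infimum of the $l_p$ norms of the admissible pairs that destroy the efficiency of $x$. It is infinite only when $X=\{x\}$. This case is recognized by linear programming, and we disregard it.

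Put $g_i(y)=f_i(y)-f_i(x)$ and $g_i^+=\max\{0,g_i\}$. The extremal $l_1$ perturbation in [1] changes only $C$, so the formula proved there remains valid.

**Property 1.** $\displaystyle\rho_1(x)=\min_{y\in X\setminus\{x\}}\ \sum_i g_i^+(y)\big/\|x-y\|_\infty.$

In the $l_\infty$ metric, admissible pairs of norm at most $\varepsilon$ can decrease $g_i(y)$ by
$$\Delta_i(\varepsilon,y)=\varepsilon\|x-y\|_1+\sum_{j:\,x_j>0=y_j}\varepsilon+\sum_{j:\,x_j=0<y_j}\min\{\varepsilon,d_{ij}\}$$
and by no more, independently for each $i$. For $y\ne x$ this function is continuous and strictly increasing in $\varepsilon$. Hence we have the following.

**Property 2.** *For $\varepsilon>0$, the inequality $\rho_\infty(x)<\varepsilon$ holds if and only if some $y\in X$ satisfies $g_i(y)<\Delta_i(\varepsilon,y)$ for all $i$.*

In particular, $\rho_\infty(x)$ equals the radius of [1] whenever either of them is smaller than all the surcharges. Properties 1 and 2 also give the next statement.

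**Property 3.** *Each radius of an efficient flow $x$ is zero if and only if another flow $y$ has $f(y)=f(x)$.*

Graph-theoretic terms refer to underlying undirected graphs, and $\operatorname{tw}$ denotes treewidth. The *cycle rank* of a multigraph is the dimension of its space of circulations. The cycle rank and the treewidth of a flow are those of its support.

A *rooted minor* of $(G,Z)$ is obtained by deleting vertices and edges, removing vertices from $Z$, and contracting edges. A contracted vertex is a terminal if one of the two ends was. Throughout, $\mathcal C$ is a fixed class of pairs $(G,Z)$ closed under rooted minors. A network belongs to $\mathcal C$ if its underlying simple graph, with its terminals, does. Three families govern the classification:

- $\mathcal P_2$, the plane graphs with two terminals, both on the outer face;
- $\mathcal A_2$, all graphs with two terminals;
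- $\mathcal P$, the planar graphs in which every vertex is a terminal.

If $\mathcal C$ contains $\mathcal A_2$ or $\mathcal P$, then it contains $\mathcal P_2$. If $\mathcal C$ does not contain $\mathcal P$, then it omits some square grid all of whose vertices are terminals.

We use the following known results.

**Property 4** (Seymour [15]). *Every bridgeless graph has an orientation and a circulation with all values in $\{1,\dots,5\}$.*

**Property 5** (Gurvits [16]). *Let $P$ be a doubly stochastic matrix, and put $\psi(p)=-p\ln p+(1-p)\ln(1-p)$. The number of permutations that use only positive entries of $P$ is at least $\exp\sum_{u,v}\psi(P_{uv})$.*

**Property 6** (Demaine and Hajiaghayi [17]). *For each graph $H$ there is a constant $c_H$ such that every graph with no $H$ minor and with treewidth at least $c_Hg$ has a $g\times g$ grid minor.*

In a tree-decomposition with bags $V_u$, the *adhesion sets* are the intersections of adjacent bags. The *torso* at $u$ is $G[V_u]$ with each adhesion set at $u$ made into a clique. A vertex of the torso is *marked* if it is a terminal, or if it lies in an adhesion set beyond which there is a terminal outside $V_u$.

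An *$h$-near embedding* of a graph consists of a set $A$ of at most $h$ vertices and a representation of the rest of the graph as $G_0\cup G_1\cup\dots\cup G_l$, $l\le h$, as follows.

- $G_0$ is embedded in a surface of Euler genus at most $h$.
- The *vortices* $G_1,\dots,G_l$ are disjoint. Each meets $G_0$ in the vertices of one face, and its other vertices are called *interior*.
- Each vortex has a path-decomposition of width at most $h$ with bags $Q_v\ni v$, indexed by the vertices $v$ of its face in their order.

**Property 7** (Protopapas, Thilikos and Wiederrecht [11, Theorem 1.4], with one colour; see also [7]). *If $\mathcal P\not\subseteq\mathcal C$, there is a constant $h$ such that every member of $\mathcal C$ has a tree-decomposition with adhesion sets of size at most $h$ in which each node is of one of two kinds:*

1. *a leaf whose terminals all lie in the adjacent bag;*
2. *a node whose torso has an $h$-near embedding with every marked vertex in $A$ or interior to a vortex.*

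*This structure can be found in polynomial time.*

**Property 8** ([18]; see also [13]). *ETH implies that, for some $\delta>0$, 3-colourability of graphs with $M$ vertices and maximum degree 4 cannot be decided in time $O(2^{\delta M})$.*

**Property 9** (the Beneš network; see [13, 19]). *For each power of two $K$ there is a connected graph with $K$ inputs, $K$ outputs and $O(K\log K)$ edges in which every matching of inputs to outputs is realized by vertex-disjoint paths. The paths can be found in polynomial time.*

## 3 Lemmas

**Lemma 1.** *A directed multigraph of cycle rank $r$ has at least $2^{r/8}$ integer circulations whose pairwise differences have all entries in $\{0,\pm1\}$.*

**Proof.** We may reverse or subdivide an arc, split a vertex into two adjacent vertices, or delete a bridge. These operations preserve the cycle rank, and a suitable family for the new graph gives one for the old graph. Families for different components can be multiplied. So assume that the graph is simple, connected and bridgeless, with all degrees 2 or 3. A cycle has two suitable circulations. In every other case there are $2r-2\ge r$ vertices of degree 3.

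Take the orientation and the circulation $\gamma$ of Property 4. Each vertex has either a single entering arc or a single leaving arc, so at most 5 units pass through it. Put $P_{uv}=\gamma_{uv}/6$ for each arc $uv$, put zeros at the other off-diagonal places, and choose the diagonal so that the rows sum to 1. Then $P$ is doubly stochastic with a positive diagonal. The permutations on its positive entries correspond to unions of disjoint directed cycles. They therefore give distinct circulations with entries 0 and 1.

Each row and each column of $P$ has two or three positive entries. If it has two, the sum of $\psi$ over it is zero. If it has three, they are $\frac16(1,1,4)$, $\frac16(1,2,3)$ or $\frac16(2,2,2)$, and in each case the sum exceeds $0.19$. Each vertex of degree 3 gives a row or a column of the latter type. Every entry lies in one row and one column, so Property 5 yields at least $e^{0.095r}\ge2^{r/8}$ circulations. ∎

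**Lemma 2.** *Let $y\in X$ and $0<\varepsilon\le1/2$. Let $a^1,\dots,a^q\in\mathbf R^E_+$ satisfy $a^iy\le1$. Then there is a flow $y'$ of cycle rank $O(q\log(q/\varepsilon))$, with support contained in that of $y$, such that*
$$|a^iy'-a^iy|\le\varepsilon,\qquad i=1,\dots,q.$$

**Proof.** Let $r$ be the cycle rank of the current flow $y$, and put $\eta=\varepsilon/(4qr^2)$. There is a number $r_0=O(q\log(q/\varepsilon))$, $r_0\ge2$, such that for all $r\ge r_0$
$$2^{(r-q)/8}>\lceil2/\eta^2\rceil^q.\tag{1}$$
Suppose that $r\ge r_0$ and $a^iy\le2$ for all $i$. We shall lower the cycle rank, without enlarging the support, while changing each $a^iy$ by at most $4q\eta=\varepsilon/r^2$. Since $\sum_{r\ge2}r^{-2}<1$, repeating this step proves the lemma.

Give arc $j$ the weight $w_j=\sum_ia^i_j$, so that $wy\le2q$. Remove any set of at most $q$ arcs from the support and apply Lemma 1 to the remainder. The images of the resulting circulations under $(a^1,\dots,a^q)$ lie in a cube of side 2. By (1), two of the images differ by at most $\eta^2$ in each coordinate. So there is a nonzero circulation $z$ with entries $0,\pm1$, lying in the support and avoiding the removed arcs, such that
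$$|a^iz|\le\eta^2,\qquad i=1,\dots,q.$$

Suppose first that the support of some such $z$ has weight at least $\eta$. Choose the sign of $z$ so that its negative arcs have weight at least $\eta/2$. Let $\lambda$ be the least value of $y$ on these arcs. Then $\lambda\eta/2\le wy\le2q$. Passing to the flow $y+\lambda z$ therefore changes each $a^iy$ by at most $\lambda\eta^2\le4q\eta$. An arc lying on a cycle of the support vanishes, so the cycle rank drops.

Otherwise all such circulations have weight less than $\eta$. Choose $z^1,\dots,z^{q+1}$ successively, each avoiding one selected arc of each earlier one. They are linearly independent. Hence some nonzero real combination $z$ of them satisfies $a^iz=0$ for all $i$, and we may assume that $z$ has a negative entry. Move from $y$ along $z$ until an arc vanishes.

By the integrality of network polyhedra, the resulting real flow can be made integral by rounding each entry up or down. The fractional entries lie on arcs of total weight less than $(q+1)\eta\le4q\eta$. This bounds the change in each $a^iy$, and again the cycle rank drops. ∎

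**Lemma 3.** *Suppose that a graph $J$ with two terminals does not belong to $\mathcal C$. Then there is a graph $H$, planar if $J\in\mathcal P_2$, which is not a minor of the support of any flow in a network from $\mathcal C$.*

**Proof.** Join the terminals of $J$ by an edge. Extend the result to a complete graph, or to a plane triangulation if $J\in\mathcal P_2$, with at least four vertices. Replace each vertex by a cycle to obtain a 2-connected cubic graph, planar in the second case. Delete the edge that joined the terminals, and call its ends the *poles*. With the poles as terminals, the resulting graph $J'$ has $J$ as a rooted minor.

Let $H$ be a ring of three copies of $J'$, consecutive copies being joined by an edge between poles. Then $H$ is cubic and 2-connected, and it is planar if $J\in\mathcal P_2$.

Suppose that a support has an $H$ minor. Since $H$ is cubic and 2-connected, the support contains a subdivision of $H$, which lies in one block of $G$. Every arc of the support lies on a path between two terminals. Hence this block, with two distinct vertices as terminals, is a rooted minor of $(G,Z)$.

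By Menger's theorem, two disjoint paths join these terminals to the subdivision. One subdivided copy of $J'$ contains neither of their ends. Within the subdivision, two disjoint paths lead from these ends to that copy, and they must enter it at its poles. Thus $J\in\mathcal C$, a contradiction. ∎

**Lemma 4.** *Let $\mathcal P\not\subseteq\mathcal C$. For $(G,Z)\in\mathcal C$ with $|Z|\ge2$, one can construct in polynomial time a tree $\Theta$ of maximum degree at most 3, with $V(\Theta)\cap V(G)=Z$, such that every subgraph $F$ of $G$ satisfies*
$$\operatorname{tw}(F\cup\Theta)=O(\operatorname{tw}(F)+1).$$

**Proof.** Take the decomposition of Property 7. If no node is of the second kind, then there are two nodes and $|Z|\le h$. In that case any such tree with $O(h)$ vertices will do. Otherwise, root the decomposition at a node of the second kind.

*Construction.* The *home* of a terminal is the highest node whose bag contains it. Call a node *active* if it is a home or an ancestor of a home. Active nodes are of the second kind. The *items* of an active node $u$ are the terminals with home $u$ and the active children of $u$. The *base* of a terminal $z$ is $\{z\}$, and the base of a child $u'$ is $V_u\cap V_{u'}$.

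A base is a clique of marked vertices in the torso. Its part outside $A$ is therefore empty or a clique of one vortex. In the second case this part lies in some bag $Q_v$, and we assign the item to $v$.

Inside the face of each vortex draw a path of new vertices along the boundary. For each boundary vertex $v$ in turn, the path has a vertex $v^*$, followed by a vertex $\theta_\iota$ for each item $\iota$ assigned to $v$. All these vertices receive the label $Q_v$. Put vertices $\theta_\iota$ for the unassigned items on one more path, with empty labels. Join these at most $h+1$ paths end to end into a path $\Pi_u$.

Finally, join $\theta_z$ to $z$ for each terminal $z$, and join $\theta_{u'}$ to the first vertex of $\Pi_{u'}$ for each active child $u'$. This defines $\Theta$.

*Treewidth.* We may assume that $F$ is spanning. Put $\tau=\operatorname{tw}(F)+1$ and fix an active node $u$. Call a component of $F-V_u$ *idle* if it lies in the branch of an inactive child of $u$. An idle component has at most $h$ neighbours. Let $H_u$ be $F[V_u]$ with the neighbourhood of each idle component made into a clique. It is a subgraph of the torso.

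In $F$, contract each idle component to a vertex and delete all other vertices outside $V_u$. In a tree-decomposition of this minor, replace each contracted vertex by its neighbours. This shows that $\operatorname{tw}(H_u)<h\tau$.

Let $H_u^0$ consist of $H_u\cap G_0$, the new paths before they are joined, and the edges $vv^*$. Let $Y$ be the set of its new vertices. Even with an extra vertex adjacent to all of $Y$, this graph has Euler genus $O(h)$. Choose a constant $g$ such that the $g\times g$ grid with an extra vertex adjacent to all others has larger genus.

Suppose that $H_u^0$ has a $gl\times gl$ grid minor, and cut the grid into $g^2$ squares of side $l$. By the choice of $g$, the branch sets of some square avoid $Y$. Hence $l\le h\tau$. Graphs of bounded genus exclude a fixed minor, so Property 6 gives $\operatorname{tw}(H_u^0)=O(\tau)$.

Take a tree-decomposition of $H_u^0$ of this width. To each bag add the labels of its vertices from $Y$. To all bags add $A$ and the ends of the new paths. If $u$ is not the root, also add $\theta_u$ and the base of $u$ to all bags. The width remains $O(\tau)$.

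The vertices whose labels contain a given vortex vertex $v$ form a subpath. If $v$ lies on the face, this subpath contains its neighbour $v^*$. We therefore have a tree-decomposition of $H_u\cup\Pi_u$ in which each $\theta_\iota$ shares a bag with the base of $\iota$.

Glue the decompositions of the active children at these bags. For each idle component, take a tree-decomposition of width less than $\tau$ and add the neighbours of the component to all its bags. Attach it at a bag containing those neighbours, which exists because they form a clique of $H_u$. The result is a tree-decomposition of $F\cup\Theta$ of width $O(\tau)$. ∎

A *load* is a vector $\lambda e_j$, where $j$ is an arc and $\lambda\in\mathbf Z_+$. Let $\mathcal B\subset\mathbf Z^V$ be a finite set containing 0. Call a flow $y$ *$\mathcal B$-composable* if its loads $y_je_j$ can be added up, two summands at a time, so that every vector that occurs has its divergence in $\mathcal B$.

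**Lemma 5.** (i) *Suppose that each load has a price in $\mathbf Z^q$, computable in polynomial time, and that zero loads have price zero. In time polynomial in $|\mathcal B|$, $(2nW+1)^q$ and the input length, one can compute a list of flows with the following property. If $y$ is $\mathcal B$-composable and its loads have prices in $[-W,W]^q$, then some listed flow is a sum of loads with the same total price as the loads of $y$.*

(ii) *Let $\mathcal P\not\subseteq\mathcal C$ and $\tau\ge1$. For a network from $\mathcal C$, one can construct in time $(|V|+n+B)^{O(\tau)}$ a set $\mathcal B$ for which all flows of treewidth at most $\tau$ are composable.*

**Proof.** (i) The states are the pairs (divergence, price) in $\mathcal B\times[-nW,nW]^q$. Start from the states of single loads. Whenever the sum of two reached states is a new state, record it together with the sum of their recorded vectors. By acyclicity, the entries of a recorded vector do not exceed the $l_1$ norm of its divergence. When no new state appears, output the recorded vectors with divergence $b$. Induction along the additions that compose $y$ shows that its state is reached.

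(ii) We may assume $B>0$. Let $F$ be the support of $y$, and take $\Theta$ from Lemma 4. A tree-decomposition of $F\cup\Theta$ gives a way of merging its edges, two sets at a time, so that each set $E'$ that occurs has at most $s=O(\tau)$ boundary vertices. Here a boundary vertex is one incident with edges both inside and outside $E'$.

Let $S$ be the boundary of $E'$. For each component of $\Theta-S$, the edges of $F\cup\Theta$ at its vertices are either all in $E'$ or all outside it. Hence the divergence of the restriction of $y$ to $E'$ has the following form:

- it equals $b$ at the terminals in some union of components of $\Theta-S$;
- it lies in $[-B,B]$ at the vertices of $S$;
- it is zero elsewhere.

There are at most $2s+1$ components. So we may take for $\mathcal B$ all vectors of this form with $|S|\le s$. ∎

We turn to the lower bounds. A *bundle instance* consists of a network with one source $s$ and one sink $t$, surcharges $d\in\mathbf Z_+^E$, disjoint arc sets $E_1,\dots,E_k$ called *bundles*, and an integer $T\ge0$. A flow is *regular* if each bundle carries exactly one unit in total. We require that $d\tilde y\ge T$ for every regular flow $y$. A regular flow is *tight* if $d\tilde y=T$.

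**Lemma 6.** *Suppose that the directed paths of a bundle instance have at most $l$ arcs. One can construct two criteria and an integer vector $v$ such that for every flow $y$*
$$f(y)\le v\iff y\text{ is tight}\iff f(y)=v.$$
*The surcharges of the two criteria are $d$ and $0$. The entries of $C$ and $v$ are at most $2^k(k+l+B+T)^{O(1)}$.*

**Proof.** Put $R=lB+k+1$. Let $w_j=(T+1)(1+2^{e-1}R)$ for $j\in E_e$, and $w_j=0$ for all other arcs. Put
$$\omega=(T+1)\bigl(k+(2^k-1)R\bigr).$$
Let $h_e$ be the total flow in $E_e$. Since $\sum h_e\le lB<R$, the equality $wy=\omega$ means that
$$\sum_e h_e=k,\qquad\sum_e2^{e-1}h_e=2^k-1.$$
The number $2^k-1$ is not a sum of fewer than $k$ powers of two. A representation by $k$ powers therefore has no repeated power. Hence $wy=\omega$ if and only if $y$ is regular.

Let $\pi(u)$ be the largest number of arcs in a directed path ending at $u$, and let $W=\max_j w_j$. Put $f_1(y)=wy+d\tilde y$. In the second criterion give an arc $j$ from $u$ to $u'$ the unit cost $W(\pi(u')-\pi(u))-w_j\ge0$. Then $f_2(y)=\Omega-wy$, where $\Omega=WB(\pi(t)-\pi(s))$.

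Take $v=(\omega+T,\ \Omega-\omega)$. If $f(y)\le v$, then $\omega\le wy\le\omega+T$. Divisibility by $T+1$ gives $wy=\omega$. So $y$ is regular and $d\tilde y\le T$, which means that $y$ is tight. Conversely, every tight flow has value $v$. ∎

A *constraint system* has variables with at most $\nu$ values each, and constraints that list the allowed pairs of values of two variables. Its *graph* has the variables as vertices and the constraints as edges. We assume that this graph is connected and that the lists are nonempty.

**Lemma 7.** *In each of the following cases one can construct in polynomial time a bundle instance whose tight flows correspond bijectively to the solutions of a given constraint system.*

(i) *The system has $\mu$ constraints. Then $k=B=2\mu$, $l=3$, $T=O(\mu)$, and all surcharges are 0 or 1.*

(ii) *The graph of the system is $K_{\kappa,\kappa}$. Then the network belongs to $\mathcal P_2$, $k=2\kappa(\kappa+1)$, and all numbers are polynomial in $\kappa$ and $\nu$.*

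**Proof.** (i) Make a node for each allowed pair of each constraint, with an arc of surcharge 1 from $s$. Make a node for each value of each variable, with an arc of surcharge 1 to $t$. Join each pair to its two values by arcs of surcharge 0. The arcs from the nodes of one constraint to the nodes of one variable form a bundle.

Let $T$ be the number of constraints plus the number of variables. A regular flow uses at least one node of every constraint and of every variable. It is tight exactly when it uses only one of each, and such flows correspond to solutions.

(ii) Arrange cells in a $\kappa\times\kappa$ array. The rows and columns correspond to the variables on the two sides of $K_{\kappa,\kappa}$, and the cells to the constraints. Each cell has $\nu$ inputs on its left side and $\nu$ on its top, and $\nu$ outputs on its right side and $\nu$ on its bottom.

Join each output to the equally numbered input of the next cell. Join $s$ to all inputs on the border of the array, and join all outputs on the border to $t$. These arcs have surcharge 0, and those at one side of a cell form a bundle. Put $B=2\kappa$. In a regular flow, one unit passes through each side of each cell.

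Let the allowed pairs of a cell be $(\alpha_\sigma,\beta_\sigma)$, $1\le\sigma\le p$, sorted by the value $\alpha_\sigma$ of the row variable. The *left half* of the cell has vertices $(\sigma,c)$ for $1\le\sigma\le p$ and $1\le c\le2\nu$, and exits $o_\sigma$. Its top inputs are the vertices $(0,2\beta-1)$. With $\Lambda=2p+4\nu$, its arcs are as follows.

| Arc | Surcharge |
|---|---|
| left input $\alpha_\sigma\to(\sigma,1)$ | $\Lambda(p-\sigma)$ |
| horizontal $(\sigma,c)\to(\sigma,c+1)$ | 2 |
| vertical $(\sigma-1,c)\to(\sigma,c)$, $c$ odd | 2 |
| diagonal $(\sigma-1,2\beta_\sigma-1)\to(\sigma,2\beta_\sigma)$ | 1 |
| $(\sigma,2\nu)\to o_\sigma$ | $(\Lambda-2)\sigma$ |

This graph is planar and acyclic. Suppose that one unit goes from left input $\alpha$ to $o_\sigma$, and another from top input $\beta$ to $o_\sigma$. We claim that the surcharges total at least
$$T_0=\Lambda p+4\nu-3.$$
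Moreover, equality is possible if and only if $(\alpha,\beta)=(\alpha_\sigma,\beta_\sigma)$, and it is then attained by exactly one flow.

The first unit enters some line $\sigma_0\le\sigma$. If $\sigma_0<\sigma$, its first and last arcs alone cost at least $\Lambda p+\Lambda-2p>T_0$. If $\sigma_0=\sigma$, then $\alpha=\alpha_\sigma$. In that case the unit follows line $\sigma$ at cost $\Lambda p-2\sigma+4\nu-2$.

The second unit descends $\sigma$ times before it reaches that line. A vertical descent costs 2. A diagonal descent, unless it is the last descent, is followed by a horizontal arc, and the two cost 3 together. So the second unit adds at least $2\sigma-1$. Equality holds exactly when it goes straight down and makes its last descent diagonally, which requires $\beta=\beta_\sigma$. This proves the claim.

To obtain the *right half*, perform the same construction with the orders of the pairs and of the values reversed. Then rotate it by $180^\circ$ and reverse all arcs. Its lines and outputs appear in the original order. Join each $o_\sigma$ to its counterpart by a *middle arc* of surcharge $2T_0+1$.

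A regular flow that uses two middle arcs of the cell pays at least $4T_0+2$ there. If it uses one, it pays at least $4T_0+1$. Equality is possible exactly when its inputs and its outputs represent the same allowed pair, and the flow in the cell is then unique. Let $T$ be the sum of the numbers $4T_0+1$ over all cells. The whole network is planar and acyclic, with $s$ and $t$ on the outer face. ∎

**Lemma 8.** *Given a family of sets of size at least 2 with union $\{1,\dots,q\}$, one can construct in polynomial time a planar network of polynomial unary size and a number $T$ with the following property. Every flow uses at least $T$ arcs, and the flows that use exactly $T$ arcs correspond bijectively to the exact covers.*

**Proof.** Put $w_e=q+e$ for each element $e$, and $w_S=\sum_{e\in S}w_e>2q$ for each set $S$. Form a graph on the elements, the sets and one more vertex $o$. It has an edge $Se$ of weight $w_e$ whenever $e\in S$, and an edge $So$ of weight $w_S$. Give $e$, $S$ and $o$ the demands $w_e$, $w_S$ and $\sum_Sw_S-\sum_ew_e$.

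An *allocation* gives each edge to one of its ends so that every vertex receives total weight equal to its demand. Each element must receive one edge. Each set $S$ must receive either $So$ alone or all its other edges. The condition at $o$ then holds automatically. So the allocations correspond to the exact covers, a cover being formed by the sets $S$ that receive $So$.

Draw the graph with straight edges in general position. Crossing edges have no common end, so their weights $w,w'$ are different. Replace each crossing by a vertex of demand $w+w'$, and let the segments keep their weights. Such a vertex must receive exactly one segment of each of the two edges. Hence the allocations are preserved.

Finally, replace each segment by a source whose supply is the weight of the segment, with arcs to both ends. Let $T$ be the number of sources. Each source uses at least one arc, and the flows in which each uses only one are the allocations. ∎

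## 4 Complexity of the stability radius of an efficient flow

**Theorem.** *Fix $m\ge2$ and a class $\mathcal C$ closed under rooted minors. For acyclic networks from $\mathcal C$ of unary size $N$, consider three tasks: computing the Pareto front, and computing $\rho_1(x)$ or $\rho_\infty(x)$ for a given efficient flow $x$. The following holds for each task.*

(a) *If $\mathcal C$ does not contain $\mathcal P_2$, the task is solvable in time $N^{O(1)}$.*

(b) *If $\mathcal C$ contains $\mathcal P_2$ but neither $\mathcal A_2$ nor $\mathcal P$, it is solvable in time $N^{O(\sqrt{\log N})}$. Under ETH it is not solvable in time $N^{o(\sqrt{\log N})}$.*

(c) *If $\mathcal C$ contains $\mathcal A_2$ but not $\mathcal P$, it is solvable in time $N^{O(\log N)}$. Under ETH it is not solvable in time $N^{o(\log N/\log\log N)}$.*

(d) *If $\mathcal C$ contains $\mathcal P$, it is NP-hard.*

*The lower bounds for the radii hold already for deciding whether the radius is zero.*

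**Proof.** **1. Concave criteria.** In cases (a)–(c) we first solve a more general problem. Let $q$ be fixed, and let
$$\Phi_i(y)=\sum_j\varphi_{ij}(y_j),\qquad i=1,\dots,q.$$
Here each $\varphi_{ij}:\mathbf Z_+\to\mathbf Z$ is concave, vanishes at zero, and has increments of absolute value at most $W_0=N^{O(1)}$. We show how to find all minimal vectors of $\Phi(X)$, with a flow attaining each. We may assume $B>0$.

Let $y\in X$, and put $s_{ij}=\varphi_{ij}(y_j+1)-\varphi_{ij}(y_j)$ and $U=nBW_0$. Apply Lemma 2, with $\varepsilon=1/(2U)$, to the positive and negative parts of the vectors $s_i/U$. By integrality, the resulting flow $y'$ satisfies $s_iy'=s_iy$. Concavity gives
$$\Phi_i(y')\le\Phi_i(y)+s_i(y'-y)=\Phi_i(y).$$
So every minimal vector is attained by a flow of cycle rank $r=O(\log N)$. The treewidth of such a flow has the following bound $\tau$.

- In case (c), $\tau=r+1=O(\log N)$.
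- In case (b), the support excludes a fixed minor by Lemma 3. A $g\times g$ grid minor requires $(g-1)^2\le r$. So Property 6 gives $\tau=O(\sqrt{\log N})$.
- In case (a), the support excludes a fixed planar minor, and hence a fixed grid. So $\tau=O(1)$.

Apply Lemma 5, giving the load $\lambda e_j$ the price $(\varphi_{ij}(\lambda))_i$ and taking $W=BW_0$. The functions $\varphi_{ij}$ are subadditive, so the value of $\Phi$ at a sum of loads does not exceed their total price. The list therefore attains every minimal vector. It is computed in time $N^{O(\tau)}$. Taking $\Phi=f$ gives the Pareto front.

**2. The radii.** By Properties 1 and 2, each radius is a fraction with numerator $N^{O(1)}$ and denominator at most $n(B+1)$. It therefore suffices to decide whether $\rho_p(x)<\varepsilon$ for each of the polynomially many positive fractions $\varepsilon$ of this form.

By Property 1, $\rho_1(x)<\varepsilon$ if and only if
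$$\sum_ig_i^+(y)<\varepsilon\sigma(y_j-x_j)$$
for some flow $y$, arc $j$ and sign $\sigma$. For fixed $j$ and $\sigma$ it is enough to test the minimal vectors of $(f_1(y),\dots,f_m(y),-\sigma y_j)$. Part 1 finds them.

By Property 2, for $\rho_\infty$ it is enough to test the minimal vectors of the functions $f_i(y)-\Delta_i(\varepsilon,y)$. These functions are separable. Up to a constant, the term of arc $j$ is
$$c_{ij}y_j-\varepsilon|y_j-x_j|+d^*_{ij}\tilde y_j,$$
where $d^*_{ij}=d_{ij}+\varepsilon$ if $x_j>0$, and $d^*_{ij}=\max\{0,d_{ij}-\varepsilon\}$ otherwise. Since $d^*_{ij}\ge0$, this term is concave on $\mathbf Z_+$. After subtracting constants and clearing the denominator of $\varepsilon$, we can apply part 1.

**3. Lower bounds in cases (b) and (c).** It suffices to treat $m=2$, since a criterion may be repeated. Lemmas 6 and 7 turn a constraint system into an instance whose Pareto front contains $v$ if and only if the system is solvable.

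For the radii, first add a new value $*$ to every variable and the pair $(*,*)$ to every constraint. Since the graph of the system is connected, this creates exactly one new solution. Its tight flow $x$ is efficient by Lemma 6. By Property 3, each radius of $x$ is zero if and only if the original system is solvable.

It remains to encode the 3-colouring of a graph with $M$ vertices and maximum degree 4. If a list of allowed pairs constructed below is empty, the graph is not colourable and we stop.

In case (b), divide the vertices evenly into $\kappa=\lceil M^{1/3}\rceil$ groups. The values of the $i$th row variable and of the $i$th column variable are the colourings of group $i$. A pair of values is allowed if the two colourings agree on common vertices and together form a proper colouring. Then $\nu=2^{O(M/\kappa)}$. Lemmas 6 and 7(ii) give a network from $\mathcal P_2$ with
$$\log N=O(\kappa^2+M/\kappa)=O(M^{2/3}).$$
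A running time $N^{o(\sqrt{\log N})}$ would thus be $2^{o(M)}$, contrary to Property 8.

In case (c), divide the vertices evenly into $K$ groups, where $K\le M$ is a power of two. Orient the edges arbitrarily. In the Beneš network, regard an edge $uu'$ as a request from the input of the group of $u$ to the output of the group of $u'$. By König's edge-colouring theorem the requests split into $4\lceil M/K\rceil$ matchings. Route each matching by Property 9.

Let input $i$ and output $i$ *store* group $i$, and let all nodes on the path of $uu'$ store $u$. Each node then stores $O(M/K)$ vertices. Make each node a variable whose values are the proper colourings of the vertices it stores. Require agreement on common vertices between adjacent nodes, and between input $i$ and output $i$.

The nodes that store a given vertex form a connected set in the graph of the system. Both ends of each edge are stored at a common node. So the system is solvable exactly when the graph is 3-colourable. Lemmas 6 and 7(i) give a network from $\mathcal A_2$ with
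$$n\le K^{O(1)}2^{O(M/K)},\qquad\text{all entries of }b,C,D,v\text{ at most }2^{O(K\log K)}.\tag{2}$$
Take $K=\Theta(\sqrt{M/\log M})$. Then $\log N=O(\sqrt{M\log M})$, and a running time $N^{o(\log N/\log\log N)}$ would again be $2^{o(M)}$.

**4. Case (d).** Apply Lemma 8 to an instance of the NP-complete problem Exact Cover by 3-Sets with $q>3$. Take $C=0$ and all surcharges equal to 1. The Pareto front shows whether there is an exact cover.

For the radii, first add the whole universe to the family. This creates exactly one new cover, and its flow $x$ is efficient. By Property 3, each radius of $x$ is zero if and only if the original family has an exact cover. ∎

## 5 Corollaries

As in [1], the *quasistability radius* and the *strong quasistability radius* are the minimum and the maximum of $\rho_p(x)$ over all efficient flows. Part 1 of the proof gives one flow for each of the $N^{O(1)}$ points of the Pareto front. If several flows share a point, all of them have radius zero. So it suffices to examine these representatives.

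**Corollary 1.** *In cases* (a)–(c), *the quasistability and strong quasistability radii in both metrics can be computed within the upper bounds of the Theorem.*

The intermediate levels are caused by the second criterion.

**Corollary 2.** *Consider cases* (b) *and* (c) *with unary data. For $m=1$ the three tasks are solvable in polynomial time. For fixed $m\ge2$, under ETH, they are neither solvable in polynomial time nor NP-hard.*

**Proof.** For $m=1$ we have $g_1^+=g_1$. Each test in part 2 therefore amounts to minimizing a single separable concave function. Such a function attains its minimum at a vertex of the flow polytope, whose support is a forest. So Lemma 5 applies with $\tau=1$.

For $m\ge2$ the Theorem excludes polynomial time. NP-hardness would give a quasi-polynomial algorithm for 3-colouring, contrary to Property 8. ∎

Now let the data be written in binary, with total length $L$. An *$\varepsilon$-Pareto set* is a set of flows that contains, for each $y\in X$, a flow $y'$ with $f(y')\le(1+\varepsilon)f(y)$.

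**Corollary 3.** *Let $m$ be fixed and $0<\varepsilon\le1/2$. For an arbitrary acyclic network, an $\varepsilon$-Pareto set can be computed in time*
$$2^{O(|Z|)}(L/\varepsilon)^{O(\log(1/\varepsilon))}.$$

**Proof.** Fix $y\in X$. Apply Lemma 2 to the vectors $C_i/(C_iy)$, using the zero vector when $C_iy=0$. The support does not grow, so no new surcharge is paid. At the loss of a factor $1+\varepsilon$ we may thus assume that $y$ has cycle rank at most $r=O(\log(1/\varepsilon))$.

Choose a spanning forest of the support with maximum total flow. For each arc $j$ of the support outside the forest, all arcs of its fundamental cycle carry at least $y_j$. By pushing flow around this cycle, round $y_j$ down to $\lceil\log_2(r/\varepsilon)\rceil+1$ significant binary digits. The amount pushed is at most $\varepsilon y_j/r$. In total, every arc changes by at most an $\varepsilon$ fraction of its flow, and we lose another factor $1+\varepsilon$.

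Enumerate the $(L/\varepsilon)^{O(r)}$ possibilities for the part $y^0$ of the flow outside the forest. The remaining part $y^1$ is supported on a forest. Its divergence $b'=b-\operatorname{div}y^0$ has at most $|Z|+2r$ nonzero entries. Adding its loads from the leaves inward shows that $y^1$ is composable for the set of all vectors
$$b'|_U-b'(U)e_u\qquad\text{and}\qquad b'(U)(e_u-e_{u'}).$$
Here $U$ ranges over the subsets of the support of $b'$, $b'(U)$ is the sum of $b'$ over $U$, and $u,u'\in V$.

Enumerate also, for each $i$, the least power of two $t_i\ge\max\{1,f_i(y^1)\}$. Give each load $\lambda e_j$ the prices $\lceil nf_i(\lambda e_j)/(\varepsilon t_i)\rceil$. By subadditivity, Lemma 5(i) with $W=\lceil n/\varepsilon\rceil$ lists a flow with divergence $b'$ and cost at most $(1+2\varepsilon)f(y^1)$. Add $y^0$ to it. Dividing $\varepsilon$ by a suitable constant at the outset gives the stated accuracy. ∎

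**Corollary 4.** *Assume ETH, and consider two criteria, one source and one sink. For no function $g$ can an $\varepsilon$-Pareto set be computed in time*
$$g(\varepsilon)\,L^{o(\log(1/\varepsilon)/\log\log(1/\varepsilon))}.$$
*Even on planar networks it cannot be computed in time polynomial in $L$ and $1/\varepsilon$.*

**Proof.** If $\varepsilon<1/\|v\|_\infty$, an $\varepsilon$-Pareto set reveals whether some flow has $f(y)\le v$. By (2) we may take $\log(1/\varepsilon)=\Theta(K\log K)$, independently of $M$. The exponent in the statement is then $o(K)$, while $L\le K^{O(1)}2^{O(M/K)}$. A sufficiently large constant $K$ contradicts Property 8.

A fully polynomial scheme would compute the Pareto front in time $N^{O(1)}$. On $\mathcal P_2$ this contradicts part 3 of the proof of the Theorem. ∎

## 6 Examples

**Example 1.** Send three units from $s$ to $t$ along three parallel arcs, with
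$$C=\begin{bmatrix}4&8&16\\12&8&0\end{bmatrix},\qquad D=\begin{bmatrix}1&1&1\\0&0&0\end{bmatrix}.$$
The flow $x=(1,1,1)$ has $f(x)=(31,20)$. As in Lemma 6, the inequality $f(y)\le f(x)$ forces $y_1+2y_2+4y_3=7$, and hence $y=x$. So $x$ is efficient and has cycle rank 2, and no flow on a forest can replace it. Checking the other nine flows gives
$$\rho_1(x)=2,\qquad\rho_\infty(x)=\tfrac23.$$
Both values are determined by $y=(0,3,0)$, for which $f(y)=(25,24)$.

The same construction with $k$ arcs has $N=2^{O(k)}$ and requires cycle rank $k-1$. So the logarithm in Lemma 2 cannot be avoided.

**Example 2.** We show why perturbed surcharges were required to be nonnegative. Without this requirement, the $l_\infty$ radius for $m=1$ is, by [1],
$$\min_{y\ne x}\frac{g_1(y)}{\|x-y\|_1+\|\tilde x-\tilde y\|_1}.\tag{3}$$

Take a set cover instance with $B$ elements and a positive integer $\theta$. The network has a source $s$ of supply $B$, a sink $t$, and the following arcs:

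- an arc from $s$ to $t$ with no cost;
- an arc from $s$ to each set, with unit cost $5\theta$ and surcharge $\theta+1$;
- an arc from each set to each of its elements, with unit cost 0 and surcharge $\theta$;
- an arc from each element to $t$ with no cost.

The optimal flow $x$ uses only the first arc. Suppose that $y$ diverts $\beta\ge1$ units through $a$ sets and $e\le\beta$ elements. Then
$$g_1(y)-\theta\bigl(\|x-y\|_1+\|\tilde x-\tilde y\|_1\bigr)=\theta(\beta-e)+a-\theta\chi,$$
where $\chi=1$ if $\beta=B$, and $\chi=0$ otherwise. This expression is negative exactly when $\beta=e=B$ and $a<\theta$. So (3) is less than $\theta$ if and only if fewer than $\theta$ sets cover all the elements.

Thus, if perturbed surcharges may be negative, computing the $l_\infty$ radius is NP-hard already for one criterion, two terminals and unary data.
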